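# Lipschitz Stability of Framelet Based Deconvolution for Finite Kernels and Random Sparsity Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the distance between the true image and the limits of the two framelet deconvolution algorithms of Cai and Shen, with soft thresholding, a positive balancing parameter and periodic boundary conditions, in any dimension. The signs of the thresholded framelet coefficients of the image are assumed to be random, homogeneous and weakly dependent. In a high pass channel, any positive density of zero coefficients suffices. For every nonzero finitely supported kernel that has no Fourier zero common to all the thresholded filters, we prove that, with high probability, the mean absolute error is at most a constant times the noise level. The constant does not depend on the image size, and the noise may be adversarial. For a general summable kernel that suppresses a small fraction $\beta$ of the frequencies, the additional error on large bounded images is exponentially small in $1/\beta$. Lower bounds show that both orders are attained.

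*Mathematics subject classification:* 65T60, 65J20, 94A08.
*Key words:* Framelet, deconvolution, soft-thresholding, error estimate, chaining.

## 1. Introduction

Deconvolution asks for an image $v$ on the periodic grid $\mathbb Z_N^d$, with $n=N^d$ pixels, from the data

$$c=h*v+\epsilon,\qquad \|\epsilon\|_2\le\varepsilon\sqrt n. \tag{1.1}$$

Here $h\in\ell_1(\mathbb Z^d)$ is a real kernel and $\varepsilon$ is the noise level per pixel. The difficulty comes from the zeros of the Fourier series $\widehat h$. For example, when $h$ is the B-spline mask of order $m$ and $N$ is even, every linear method has an error of order at least $\varepsilon^{1/(2m)}$, even on random sparse images (Proposition 5.1).

Building on [10], Cai and Shen [5] proposed two framelet algorithms for this problem. They proved that the algorithms converge and identified the functionals that the limits minimize. Their analysis does not say how close the limits are to $v$, or whether thresholding restores the frequencies that the kernel has suppressed.

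Several lines of work bear on this question. Error estimates for frame based restoration were given in [6] for inpainting and in [4] for general operators. The estimate in [4] assumes that the smallest singular value is bounded below independently of $N$, which excludes every kernel with a Fourier zero. Linear rates for $\ell_1$ regularization are characterized in [14] by a source condition and restricted injectivity, with a constant that depends on the signal. Deterministic deconvolution theorems require separated spikes [1, 8], a small local density [12], or, for a box of width $k$, a density below $1/k$ [13]. The theorems for random supports in [9, 18] require coherence $O(1/\log n)$ and density $O(1/\log n)$. These results do not cover a fixed blur acting on a large image in which details have a fixed density and are allowed to cluster.

In this paper we treat that case. We assume that the signs of the thresholded coefficients of $v$ form a homogeneous, weakly dependent random field with enough zeros, and that $h$ and the thresholded filters have no common Fourier zero. Section 3.2 gives the precise conditions. For every nonzero finitely supported kernel, the output $v^\star$ of either algorithm then satisfies, with high probability,

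$$\frac1n\|v^\star-v\|_1\le C\varepsilon, \tag{1.2}$$

where $C$ is independent of $N$ and $\varepsilon$. This is the rate of a well-posed problem. The order and geometry of the zeros of $\widehat h$ affect only the constants, and the density of nonzero high pass coefficients may be arbitrarily close to one.

For bounded images and $N$ large in terms of $\varepsilon$, the same rate holds whenever $\log|\widehat h|$ is integrable. If $|\widehat h|\le\tau$ on a small fraction $\beta$ of the frequencies, the error on large bounded images is $O(\varepsilon/\tau+e^{-\gamma/\beta})$ for some $\gamma>0$. We do not treat other boundary conditions, or the pure synthesis model with a redundant frame.

The main tool is a sampling inequality for the $\ell_1$ norms of vectors that are nearly annihilated by the blur (Lemma 4.3). Its closest relatives are the embedding theorems for subspaces of $L_1$ in [3, 17], and the use of chaining with Gaussian entropy estimates comes from [3]. Those theorems lose logarithmic factors in the dimension, which would make $C$ grow with $N$. We avoid the loss by using a different spectral subspace at each step of the chain. The chain is built by hard thresholding, an idea taken from sparse recovery [2].

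Section 2 fixes the framelet notation, and Section 3 states the algorithms and assumptions. The error estimates are proved in Section 4 and the lower bounds in Section 5.

## 2. Framelets

Let $a_\ell$, $\ell\in\mathcal I$, be finitely many real, finitely supported filters on $\mathbb Z^d$ such that

$$\sum_{\ell\in\mathcal I}|\widehat a_\ell(\omega)|^2=1\quad\text{for all }\omega. \tag{2.1}$$

Every undecimated framelet transform with finitely many levels, obtained from real finite masks by the unitary extension principle [16], has this form. Let $A_\ell$ and $H$ be the periodic convolutions with $a_\ell$ and $h$, and put $Av=(A_\ell v)_{\ell\in\mathcal I}$. By (2.1), $A^*A=I$. A channel $\ell$ is *high pass* if $\widehat a_\ell(0)=0$.

Fix a set $\mathcal L\subset\mathcal I$ of $L\ge1$ thresholded channels, and write

$$\|w\|_{\mathcal L}=\sum_{\ell\in\mathcal L}\|w_\ell\|_1 .$$

The operator $\mathcal T_\lambda$ applies $t\mapsto\operatorname{sgn}(t)\max(|t|-\lambda/2,0)$ in these channels and leaves the others unchanged.

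For $t>0$, let $P_t$ be the orthogonal projection onto the grid frequencies at which $|\widehat h|\le t$, and let

$$\beta_N(t)=\frac1n\,\#\{k\in\mathbb Z_N^d:\ |\widehat h(2\pi k/N)|\le t\}.$$

The matrix $P_t$ is real, its diagonal entries equal $\beta_N(t)$, and

$$\|P_ty\|_\infty\le\beta_N(t)\|y\|_1,\qquad \|(I-P_t)y\|_2\le t^{-1}\|Hy\|_2. \tag{2.2}$$

## 3. Problem Formulation and Algorithms

### 3.1. The algorithms of [5]

The first algorithm treats deconvolution as inpainting in the frame domain. It applies when there is a set of channels $\Gamma\subset\mathcal I\setminus\mathcal L$ with $(A_\ell)_{\ell\in\Gamma}=UH$ and $U^*U=I$, as happens when $h$ is one of the masks. Let $\mathcal P_\Gamma$ be the projection onto these channels. Let $\mathbf k$ be $Uc$, soft thresholded with any parameter in $[0,\lambda]$ and extended by zero outside $\Gamma$.

**Algorithm 3.1.** Choose $\lambda>0$ and iterate

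$$w_{i+1}=\mathbf k+(I-\mathcal P_\Gamma)\mathcal T_\lambda AA^*w_i .$$

Its limit solves

$$\min_{\mathcal P_\Gamma w=\mathbf k}\ \|(I-AA^*)w\|_2^2+\lambda\|w\|_{\mathcal L}. \tag{3.1}$$

The second algorithm needs no relation between $h$ and the filters.

**Algorithm 3.2.** Choose $\lambda,\mu>0$ and $0<\delta<2/\max(1,\mu)$, and iterate

$$w_{i+1}=\mathcal T_{\delta\lambda}\big(w_i-\mu\delta(I-AA^*)w_i+\delta AH^*(c-HA^*w_i)\big).$$

Its limit solves

$$\min_w\ \|HA^*w-c\|_2^2+\mu\|(I-AA^*)w\|_2^2+\lambda\|w\|_{\mathcal L}. \tag{3.2}$$

These are the iterations of [5, Section 5] with $p=1$, written in $d$ dimensions. Under assumption (A1) below both problems are coercive, so convergence follows from [11] as in [5]. From now on $w^\star$ is any minimizer of (3.1) or (3.2), and $v^\star=A^*w^\star$. For the trivial frame $A=I$, problem (3.2) is ordinary $\ell_1$ deconvolution.

### 3.2. Assumptions

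**(A1)** The function $|\widehat h|^2+\sum_{\ell\in\mathcal L}|\widehat a_\ell|^2$ has no zero.

For tensor product B-spline framelets with all high pass channels thresholded, this says only that $\widehat h(0)\ne0$. By Wiener's lemma, the reciprocal of the function in (A1) has an absolutely convergent Fourier series. Applying the corresponding convolution to $H^*Hu+\sum_{\ell\in\mathcal L}A_\ell^*A_\ell u$ gives

$$\|u\|_1\le C\big(\|Hu\|_1+\|Au\|_{\mathcal L}\big), \tag{3.3}$$

with $C$ independent of $N$.

The image $v$ is random. For $\ell\in\mathcal L$, put $s_\ell=\operatorname{sgn}(A_\ell v)$ with $\operatorname{sgn}0=0$, and let $\zeta_\ell=1-|s_\ell|$ be the indicator of the zero coefficients.

**(A2)** The means $b_\ell=\mathbb E s_\ell(x)$ and $p_\ell=\mathbb E\zeta_\ell(x)$ do not depend on $x$. There is $\sigma\ge1$ such that both $\eta=s_\ell-b_\ell$ and $\eta=\zeta_\ell-p_\ell$ satisfy

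$$\mathbb E\exp\langle\eta,g\rangle\le\exp(\sigma^2\|g\|_2^2/2)\quad\text{for all }g\in\mathbb R^n. \tag{3.4}$$

**(A3)** There is $q>0$ such that $p_\ell\ge q$ for every high pass channel in $\mathcal L$, and $p_\ell-|b_\ell|\ge q$ for every other channel in $\mathcal L$.

When $N$ varies, $\sigma$ and $q$ are kept fixed. Nothing is assumed about the sizes of the nonzero coefficients or the dependence between channels.

Condition (3.4) holds if signs at sites more than $R$ apart from one another are jointly independent. Indeed, the grid splits into at most $(2R+1)^d$ classes of such sites, and the inequalities of Hölder and Hoeffding give $\sigma^2=(2R+1)^d$. Two examples follow.

- **Cartoon model.** Independently at each site, with a fixed probability less than one, place a random object of bounded diameter on a constant background. Resolve overlaps by any local, shift invariant rule. Then (A2) and (A3) hold for every set of high pass channels.
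- **Spike model.** The values $v(x)$ are independent, equal to $1$ and to $-1$ with probability $\rho/2$ each, and zero otherwise, where $0<\rho<1$. Then (A2) and (A3) hold for every filter bank, including $A=I$.

## 4. Analysis of Algorithms

We use the dual Sudakov inequality of Pajor and Tomczak-Jaegermann [15]; see also [3].

**Theorem 4.1.** *Let $F$ be a finite dimensional Euclidean space with a second norm $\|\cdot\|$, and let $g$ be a standard Gaussian vector in $F$. For $\theta>0$, the Euclidean unit ball of $F$ has a $\theta$-net in $\|\cdot\|$ with at most $\exp(C\theta^{-2}\mathbb E\|g\|^2)$ points, where $C$ is absolute.*

### 4.1. A sampling inequality

All constants in this subsection are absolute. For $1\le m\le n$, define

$$\|y\|_{(m)}=\max_{|S|=m}\|y_S\|_2,\qquad e_m(y)=\min_{|S|=m}\|y_{S^c}\|_2,$$

where $y_S$ is the restriction of $y$ to $S$.

**Lemma 4.1.** *The set $\{P_ty:\|y\|_2\le1\}$ has a $\frac1{12}$-net $\mathcal N$ in $\|\cdot\|_{(m)}$ with*

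$$\log|\mathcal N|\le C\beta_N(t)\,m\log(en/m).$$

*Proof.* We may assume that $\beta=\beta_N(t)>0$. If $g$ is standard Gaussian in $\mathbb R^n$, each entry $X_x$ of $P_tg$ has variance $\beta$, so $\mathbb E e^{X_x^2/(4\beta)}=\sqrt2$. With $\alpha=4\beta\log(n/m)$,

$$\|P_tg\|_{(m)}^2\le m\alpha+\sum_x(X_x^2-\alpha)_+\le m\alpha+4\beta\sum_x e^{(X_x^2-\alpha)/(4\beta)}.$$

The expectation is at most $6\beta m\log(en/m)$. Apply Theorem 4.1 to the range of $P_t$. □

The next estimate is standard in the analysis of hard thresholding.

**Lemma 4.2.** *If $f'$ is obtained from $f$ by keeping $m$ entries of largest modulus, then*

$$\|y-f'\|_2\le e_m(y)+3\|y-f\|_{(m)}.$$

*Proof.* Put $\alpha=\|y-f\|_{(m)}$. Let $S'$ be the retained set, and let $S$ carry $m$ largest entries of $y$. Since $|S\setminus S'|=|S'\setminus S|$,

$$\|y_{S\setminus S'}\|_2\le\|f_{S\setminus S'}\|_2+\alpha\le\|f_{S'\setminus S}\|_2+\alpha\le\|y_{S'\setminus S}\|_2+2\alpha.$$

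Adjoining the entries outside $S\cup S'$ gives $\|y_{(S')^c}\|_2\le e_m(y)+2\alpha$. Finally, $\|(y-f)_{S'}\|_2\le\alpha$. □

The kernel enters the analysis through the following condition on parameters $\gamma,\tau,\kappa\in(0,1]$:

$$\kappa n\ge\gamma^{-2},\qquad \beta_N(\tau s^{1/4})\log(e/s)\le\gamma\quad\text{for all }s\in[\kappa,1]. \tag{4.1}$$

**Lemma 4.3.** *Assume (4.1). To each $y\in\mathbb R^n$ one can assign a deterministic set $T(y)$ of at most $4\kappa n$ sites with the following property. Let $\psi(t)=t$ or $\psi(t)=|t|$, and let $\eta$ satisfy (3.4) and $\|\eta\|_\infty\le2$. Then, with probability at least $1-e^{-\gamma\kappa n}$, all $y$ satisfy*

$$\Big|\sum_{x\notin T(y)}\eta(x)\psi(y(x))\Big|\le C_0\sigma\Big(\sqrt\gamma\,\|y\|_1+\frac{\sqrt n}{\tau}\|Hy\|_2\Big), \tag{4.2}$$

*where $C_0\ge1$ is absolute.*

*Proof.* By positive homogeneity, it suffices to consider vectors with

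$$\|y\|_1+\tau^{-1}\sqrt{n/\gamma}\,\|Hy\|_2=1. \tag{4.3}$$

Let $j_0\le J$ be the least integers such that $4^{j_0}\ge\kappa n$ and $4^J\ge n/\gamma$. For $0\le j\le J$, put

$$m_j=\min(4^j,n),\qquad \kappa_j=\max(m_j/n,\kappa),\qquad t_j=\tau\kappa_j^{1/4},$$

and let $\mathcal N_j$ be the net of Lemma 4.1 for $t_j$ and $m_j$.

*Step 1: construction of a chain.* Set $y_{-1}=0$, and write $d_j=\|y-y_j\|_2$ for the vectors constructed below. Given $y_{j-1}$, let $r_j$ be the smallest multiple of $4^{-j}$ that exceeds $d_{j-1}$. Choose $z_j\in\mathcal N_j$ such that

$$\|P_{t_j}(y-y_{j-1})-r_jz_j\|_{(m_j)}\le r_j/12.$$

Let $y_j$ consist of the $m_j$ largest entries of $f_j=P_{t_j}y_{j-1}+r_jz_j$, with ties broken by a fixed rule. We have

$$y-f_j=(I-P_{t_j})y+P_{t_j}(y-y_{j-1})-r_jz_j.$$

Lemma 4.2 and (2.2) therefore give

$$d_j\le e_{m_j}(y)+\tfrac14(d_{j-1}+4^{-j})+3t_j^{-1}\|Hy\|_2. \tag{4.4}$$

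Define $T(y)=\operatorname{supp}y_{j_0}$. It has at most $4^{j_0}\le4\kappa n$ elements.

*Step 2: length of the chain.* Let $y^*_1\ge y^*_2\ge\cdots$ be the moduli of the entries of $y$, followed by zeros. Then $e_{m_j}(y)\le\sqrt3\sum_{i\ge j}2^iy^*_{4^i}$, which gives Stechkin's inequality

$$\sum_{j\ge0}2^je_{m_j}(y)\le2\sqrt3\sum_{i\ge0}4^iy^*_{4^i}\le5\|y\|_1.$$

Moreover,

$$\sum_{j=0}^J\frac{2^j}{t_j}\le\frac1\tau\Big(n^{1/4}\sum_{1\le4^j\le n}2^{j/2}+\sum_{j=0}^J2^j\Big)\le\frac C\tau\sqrt{n/\gamma}.$$

Multiply (4.4) by $2^j$ and sum. The terms $\frac12\cdot2^{j-1}d_{j-1}$ can be absorbed on the left. Using (4.3) and $d_{-1}=\|y\|_2\le1$, we obtain

$$\sum_{j=-1}^J2^jd_j\le C. \tag{4.5}$$

*Step 3: number of chains.* The tuple $(y_0,\dots,y_j)$ is determined by $(r_i,z_i)_{i\le j}$. By (4.5), $r_i$ takes at most $C2^i$ values as $y$ varies. Let $j\ge j_0$ and $i\le j$. Since $1\le\kappa_in/m_i\le4^{j-i}$, Lemma 4.1 and (4.1) give

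$$\log|\mathcal N_i|\le C\gamma m_i\,\frac{\log(e/\kappa_i)+\log(\kappa_in/m_i)}{\log(e/\kappa_i)}\le C\gamma4^i(1+j-i).$$

Hence the logarithm of the number of possible tuples is at most $C(j+1)^2+C\gamma4^j$. Since $2^j\ge\sqrt{\kappa n}\ge1/\gamma$, this is at most $C_1\gamma4^j$.

*Step 4: concentration.* For $j_0<j\le J$, put

$$g_j=\mathbf 1_{T(y)^c}\big(\psi(y_j)-\psi(y_{j-1})\big).$$

This vector is determined by $(y_0,\dots,y_j)$, and $\|g_j\|_2\le d_j+d_{j-1}$. By (3.4), for each possible $g_j$ the inequality

$$|\langle\eta,g_j\rangle|\le\sigma\sqrt{2(C_1+1)\gamma}\;2^j\|g_j\|_2 \tag{4.6}$$

fails with probability at most $2\exp(-(C_1+1)\gamma4^j)$. By Step 3, it holds for all $y$ and $j$ outside an event of probability at most

$$2\sum_{j>j_0}e^{-\gamma4^j}\le e^{-\gamma\kappa n}.$$

Here we used $\gamma4^{j_0}\ge\gamma\kappa n\ge1$.

Since $y_{j_0}$ vanishes outside $T(y)$,

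$$\mathbf 1_{T(y)^c}\psi(y)=\sum_{j_0<j\le J}g_j+\mathbf 1_{T(y)^c}\big(\psi(y)-\psi(y_J)\big).$$

The inner product of $\eta$ with the last term has modulus at most $2\sqrt n\,d_J\le2\sqrt\gamma\,2^Jd_J$. By (4.5) and (4.6), the left side of (4.2) is at most $C_0\sigma\sqrt\gamma$. Under (4.3), this equals the right side. □

### 4.2. Error analysis for Algorithms 3.1 and 3.2

From now on, fix

$$\gamma=\Big(\frac q{8C_0\sigma}\Big)^2. \tag{4.7}$$

Constants may now depend on $h$, the filters, $\mu$, $\sigma$ and $q$. They do not depend on $N$, $\varepsilon$, $\lambda$, $\tau$ or $\kappa$. We first show that the penalty grows in every direction that the blur fails to detect, up to a term coming from the sets $T(y)$.

**Lemma 4.4.** *Assume (A2), (A3) and (4.1). With probability at least $1-2Le^{-\gamma\kappa n}$, all $u\in\mathbb R^n$ satisfy*

$$\|Av+Au\|_{\mathcal L}-\|Av\|_{\mathcal L}\ge\frac q2\|Au\|_{\mathcal L}-\frac{C\sqrt n}\tau\|Hu\|_2-C\kappa n\|v\|_\infty. \tag{4.8}$$

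*The last term can be omitted if, in addition,*

$$\kappa n\,\beta_N(\tau\kappa^{1/4})\le\gamma. \tag{4.9}$$

*Proof.* For each $\ell\in\mathcal L$, apply Lemma 4.3 to $s_\ell-b_\ell$ with $\psi(t)=t$, and to $\zeta_\ell-p_\ell$ with $\psi(t)=|t|$. We work on the intersection of these $2L$ events.

Fix $\ell$, and write $f=A_\ell v$, $y=A_\ell u$ and $T=T(y)$. At every site,

$$|f+y|-|f|\ge s_\ell y+\zeta_\ell|y|,\qquad |f+y|-|f|\ge|y|-2\min(|f|,|y|).$$

Use the first inequality outside $T$ and the second on $T$. By (4.2) and (4.7),

$$\|f+y\|_1-\|f\|_1\ge M-\frac q4\|y\|_1-\frac{2C_0\sigma\sqrt n}\tau\|Hy\|_2-2\sum_T\min(|f|,|y|),$$

where

$$M=p_\ell\|y_{T^c}\|_1+b_\ell\sum_{T^c}y+\|y_T\|_1.$$

In every channel, $M\ge(p_\ell-|b_\ell|)\|y\|_1$. In a high pass channel we have $\sum_{T^c}y=-\sum_Ty$, and $|b_\ell|\le1-p_\ell$, so $M\ge p_\ell\|y\|_1$. Thus (A3) gives $M\ge q\|y\|_1$ in both cases.

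The sum of the minima is at most $4\kappa n\|a_\ell\|_1\|v\|_\infty$. Under (4.9), we use (2.2) with $t=\tau\kappa^{1/4}$ instead and bound it by

$$\|y_T\|_1\le|T|\,\|P_ty\|_\infty+|T|^{1/2}\|(I-P_t)y\|_2\le4\gamma\|y\|_1+\frac{2\sqrt n}\tau\|Hy\|_2.$$

Note that $8\gamma\le q/4$. Since convolutions commute, $\|Hy\|_2=\|A_\ell Hu\|_2\le\|Hu\|_2$. Summing over $\ell$ proves both assertions. □

For a minimizer $w^\star$, put

$$u=v^\star-v,\qquad z=(I-AA^*)w^\star,\qquad X^2=\|Hu\|_2^2+\|z\|_2^2,$$

so that $w^\star=Av+Au+z$.

**Lemma 4.5.** *For both algorithms there is a constant $c_1>0$ such that*

$$c_1X^2+\lambda\big(\|w^\star\|_{\mathcal L}-\|Av\|_{\mathcal L}\big)\le C(\varepsilon^2+\lambda^2)n.$$

*Proof.* In (3.2), comparison with $Av$ gives

$$\|Hu-\epsilon\|_2^2+\mu\|z\|_2^2+\lambda\|w^\star\|_{\mathcal L}\le\|\epsilon\|_2^2+\lambda\|Av\|_{\mathcal L}.$$

The claim follows from $\|Hu-\epsilon\|_2^2\ge\frac12\|Hu\|_2^2-\|\epsilon\|_2^2$.

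In (3.1), let $g=\mathbf k-\mathcal P_\Gamma Av$. Then $\|g\|_2\le C(\varepsilon+\lambda)\sqrt n$. The vector $Av+g$ is feasible and has the same penalty as $Av$, so

$$\|z\|_2^2+\lambda\|w^\star\|_{\mathcal L}\le\|g\|_2^2+\lambda\|Av\|_{\mathcal L}.$$

On $\Gamma$ the constraint reads $UHu+z=g$. Hence $\|Hu\|_2\le\|g\|_2+\|z\|_2$ and $X^2\le3\|z\|_2^2+2\|g\|_2^2$, which gives the claim. □

We can now prove the main estimate.

**Theorem 4.2.** *Assume (A1)–(A3), and let $\tau,\kappa\in(0,1]$ satisfy (4.1) with $\gamma$ given by (4.7). With probability at least $1-2Le^{-\gamma\kappa n}$, the following holds for all $\varepsilon\ge0$, all $\lambda>0$ and all data satisfying (1.1). Every minimizer of (3.1) or (3.2) satisfies*

$$\frac1n\|v^\star-v\|_1\le C\Big(\frac{\varepsilon^2}\lambda+\frac\lambda{\tau^2}+\kappa\|v\|_\infty\Big). \tag{4.10}$$

*Under (4.9), the term $\kappa\|v\|_\infty$ can be omitted.*

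*Proof.* Let $\mathcal E$ be the expression in parentheses, without its last term if (4.9) holds. Combine Lemmas 4.4 and 4.5 with

$$\|w^\star\|_{\mathcal L}\ge\|Av+Au\|_{\mathcal L}-\sqrt{Ln}\,\|z\|_2.$$

The result is

$$c_1X^2+\frac{q\lambda}2\|Au\|_{\mathcal L}\le C\lambda n\mathcal E+\frac{C\lambda\sqrt n}\tau X.$$

The last term is at most $\frac12c_1X^2+C\lambda^2n/\tau^2$. Therefore $\|Au\|_{\mathcal L}\le Cn\mathcal E$ and $X^2\le C\lambda n\mathcal E$. Since $\lambda\le\mathcal E$, we also get $\|Hu\|_1\le\sqrt n\,X\le Cn\mathcal E$. Now apply (3.3). □

The event in Theorem 4.2 depends only on the signs $s_\ell$. On this event the estimate holds for every image with those signs, and the noise may be chosen with knowledge of the image.

### 4.3. Three classes of kernels

**Theorem 4.3.** *Assume (A1)–(A3), and let $h\ne0$ be finitely supported. There are $b,C,N_0>0$ such that, for $N\ge N_0$, the following holds with probability at least $1-2L\exp(-\gamma N^b)$. For all $\varepsilon>0$ and all data satisfying (1.1), both algorithms with $\lambda=\varepsilon$ satisfy*

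$$\frac1n\|v^\star-v\|_1\le C\varepsilon.$$

*Proof.* We claim that, for some $a\in(0,1]$,

$$\beta_N(t)\le C(t^a+N^{-1}),\qquad 0<t\le1. \tag{4.11}$$

We use induction on $d$, the case of a nonzero constant being trivial. Up to a unimodular factor, $\widehat h$ is a polynomial of some degree $m$ in $e^{i\omega_d}$. Its leading coefficient $g$ is a nonzero trigonometric polynomial in the other variables. The frequencies with $|g|\le\sqrt t$ are counted by the induction hypothesis. At the others, $|\widehat h|\le t$ forces $m\ge1$ and puts $e^{i\omega_d}$ within $t^{1/(2m)}$ of one of the $m$ roots. This leaves a fraction at most $C(t^{1/(2m)}+N^{-1})$ of the grid values of $\omega_d$, and (4.11) follows.

Take $b=a/16$ and $\kappa=N^{b-d}$. For $s\in[\kappa,1]$,

$$\beta_N(\tau s^{1/4})\log(e/s)\le C\tau^a+CN^{-1}\log(en).$$

Thus (4.1) holds for a fixed small $\tau$ and all large $N$. Also,

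$$\kappa n\,\beta_N(\tau\kappa^{1/4})\le CN^b(N^{-a/8}+N^{-1})\longrightarrow0,$$

so (4.9) holds for large $N$. Apply Theorem 4.2. □

For kernels of infinite support, let $\beta(t)$ be the normalized Lebesgue measure of $\{|\widehat h|\le t\}$. This set is closed, so

$$\limsup_{N\to\infty}\beta_N(t)\le\beta(t). \tag{4.12}$$

**Theorem 4.4.** *Assume (A1)–(A3).*

*(a) Suppose that $\beta(t)\log(1/t)\to0$ as $t\to0$, which holds if $\log|\widehat h|$ is integrable. There is $C$ such that, for each fixed $\varepsilon\in(0,1]$, with probability tending to one as $N\to\infty$, both algorithms with $\lambda=\varepsilon$ satisfy*

$$\frac1n\|v^\star-v\|_1\le C(1+\|v\|_\infty)\,\varepsilon.$$

*(b) Suppose that $\beta_N(\tau)\le\beta_0$, where $0<\tau\le1$ and $0<\beta_0\le\gamma$, and that $n\ge\gamma^{-2}e^{\gamma/\beta_0}$. With probability at least $1-2L\exp(-\gamma ne^{-\gamma/\beta_0})$, for all $\varepsilon>0$ both algorithms with $\lambda=\tau\varepsilon$ satisfy*

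$$\frac1n\|v^\star-v\|_1\le C\Big(\frac\varepsilon\tau+e^{-\gamma/\beta_0}\|v\|_\infty\Big).$$

*Proof.* (a) Integrability suffices because $\beta(t)\log(1/t)$ is at most the normalized integral of $\log(1/|\widehat h|)$ over $\{|\widehat h|\le t\}$. Choose $\tau\le1$ such that $\beta(t)\log(e/t^4)\le\gamma/4$ for $t\le\tau$, and take $\kappa=\varepsilon$. For $s\in[\kappa,1]$, choose $s'=2^{-i}$ with $s\le s'<2s$. Then

$$\beta_N(\tau s^{1/4})\log(e/s)\le2\beta_N\big(\tau(s')^{1/4}\big)\log(e/s').$$

By (4.12), the upper limit of the right side is at most $\gamma/2$. Only finitely many $s'$ occur, so (4.1) holds for large $N$, and Theorem 4.2 applies.

(b) Condition (4.1) holds with $\kappa=e^{1-\gamma/\beta_0}$. Apply Theorem 4.2. □

Part (b) allows $\widehat h$ to vanish on a set of positive measure.

## 5. Lower Bounds

Throughout this section, $v$ follows the spike model of Section 3.2. We first show that linear methods cannot in general achieve (1.2).

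**Proposition 5.1.** *Let $\epsilon=\varepsilon\xi$, where the entries of $\xi$ are independent symmetric signs, independent of $v$. Every deterministic matrix $Q$ satisfies*

$$\frac1n\mathbb E\|Qc-v\|_1\ge\frac\rho3\sqrt{\beta_N(\varepsilon)}.$$

*Proof.* Let $g$ be row $x$ of $Q$ and let $\delta_x$ be the unit vector at $x$. The error at $x$ is

$$Z=\langle H^*g-\delta_x,v\rangle+\varepsilon\langle g,\xi\rangle.$$

Since

$$\sqrt{\beta_N(\varepsilon)}=\|P_\varepsilon\delta_x\|_2\le\|H^*g-\delta_x\|_2+\varepsilon\|g\|_2,$$

we have $\mathbb EZ^2\ge\rho\beta_N(\varepsilon)/2$. Independence gives $\mathbb EZ^4\le(4/\rho)(\mathbb EZ^2)^2$. Hölder's inequality then yields $\mathbb E|Z|\ge\frac12\sqrt{\rho\,\mathbb EZ^2}$, which proves the claim. □

For the B-spline mask $|\widehat h(\omega)|=\prod_i|\cos(\omega_i/2)|^m$, with $N$ even and $\varepsilon\le1$, this lower bound is at least a constant times $\varepsilon^{1/(2m)}$.

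Next we show that the exponential term in Theorem 4.4(b) has the correct form.

**Proposition 5.2.** *Let $d=1$ and $A=I$. Suppose that $|\widehat h(\omega)|\le\varepsilon$ for $|\omega-\pi|\le\pi\beta_0$, where $0<\beta_0\le1$. With probability tending to one as $N\to\infty$ through even values, there are data satisfying (1.1) for which every minimizer of (3.2), for every $\lambda>0$, satisfies*

$$\frac1N\|v^\star-v\|_1\ge\frac12(\rho/2)^{544/\beta_0}.$$

*Proof.* Let $m=\lceil\beta_0N/2\rceil$, and consider the Fejér kernel

$$K(x)=\frac1{mN}\,\frac{\sin^2(\pi mx/N)}{\sin^2(\pi x/N)}.$$

It is nonnegative, has sum one, and has frequencies in $[-\pi\beta_0,\pi\beta_0]$. For $0<|x|\le N/2$ it is at most $1/(2\beta_0x^2)$. With $k=\lceil16/\beta_0\rceil$, its mass outside $[-k,k]$ is therefore at most $1/16$.

Divide the grid into blocks of length $32k$, discarding a remainder. Let $S$ be the union of the blocks on which $v(x)=(-1)^x$ throughout. By the law of large numbers, $|S|/N\to(\rho/2)^{32k}$ in probability.

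The function $f=K*\mathbf 1_S$ satisfies $0\le f\le1$ and $\sum f=|S|$. It is at least $15/16$ on the middle $30k$ sites of each block in $S$, so $\sum_Sf\ge\frac78|S|$. Hence $y(x)=(-1)^xf(x)$ satisfies

$$\|v-y\|_1\le\|v\|_1-\tfrac34|S|,\qquad\|Hy\|_2\le\varepsilon\sqrt N.$$

The data $c=H(v-y)$ therefore satisfy (1.1). Comparison with $v-y$ in (3.2) gives $\|v^\star\|_1\le\|v-y\|_1$, and so $\|v^\star-v\|_1\ge\frac34|S|$. Finally, $32k\le544/\beta_0$. □

As an example, take $d=1$, $A=I$ and $\widehat h(\omega)=\exp(-|\cos(\omega/2)|^{-a})$. Then $\beta(t)$ has order $(\log(1/t))^{-1/a}$. Let $N\to\infty$ through even values, and then let $\varepsilon\to0$. For $0<a<1$, Theorem 4.4(a) gives the rate $O(\varepsilon)$. For $a>1$, Theorem 4.4(b) with $\tau=\sqrt\varepsilon$ and Proposition 5.2 show that the error, for the best $\lambda$ and the worst noise, is

$$\exp\big(-\Theta\big((\log(1/\varepsilon))^{1/a}\big)\big).$$

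Thus the power of the logarithm in the hypothesis of Theorem 4.4(a) cannot be lowered.

Finally, neither the rate nor the norm in Theorem 4.3 can be improved in the following senses, by any method that is required to work for all images with the given signs.

For the rate, the images $v$ and $(1+\varepsilon/\|h\|_1)v$ have the same signs and are both consistent with the data $Hv$. On one of them, the mean absolute error is at least $\varepsilon\|v\|_1/(2n\|h\|_1)$, which has order $\varepsilon$.

For the norm, let $d=1$ and $A=I$, and let $h$ be finitely supported with $\widehat h(\omega_0)=0$. For each fixed $k$, with probability tending to one, $v$ has $k$ consecutive nonzero entries. Restricting either $\cos\omega_0x$ or $\sin\omega_0x$ to this run gives a vector $y$ with $\|y\|_2^2\ge k/2$ and $\|Hy\|_2\le C_h$, where $C_h$ depends only on $h$. The images $v$ and $v+y/2$ have the same signs, and both are consistent with $Hv$ when $\varepsilon\sqrt n=C_h/2$. Since $k$ is arbitrary, no bound $\|v^\star-v\|_2\le C\varepsilon\sqrt n$ holds uniformly in $N$ and $\varepsilon$. Under the noise model (1.1), the mean absolute error therefore cannot be replaced by the root mean square error. For the broader use of $\ell_1$ minimization in stable recovery, see [7].
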